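# Exact Limits of Consistent Estimation of Latent Linear Structure in Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which natural exponential families on $\{0,\dots,d\}$ allow the row space of a low-rank mean matrix to be estimated consistently when the number of rows grows and the number $n$ of columns is fixed. They are exactly the families whose generating polynomial has at most $d/2$ distinct complex zeros. For these, a reweighted Gram matrix recovers the dimension of the space, and the space itself at the parametric rate, even when the variance has no unbiased estimator. For every other family, two spaces through a common generic point can generate the same data distribution if and only if they are the ranges of positive semidefinite matrices that agree off the diagonal. The dimension then cannot be estimated, and a generic space of known dimension $r$ is identified for all coefficient distributions if and only if $r\le n/2$. For families supported on all nonnegative integers, consistency is always attainable, but the minimax rate can be arbitrarily slow.

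## 1. Introduction

Many variables measured on a few samples are often modeled by placing their means in a common linear space. Let $\mathbf Y=(y_{ij})$ be a $k\times n$ matrix with independent entries and
$$
\boldsymbol\Theta=(\theta_{ij})=\mathbb E[\mathbf Y]=\boldsymbol\Phi\mathbf M, \tag{1}
$$
where $\boldsymbol\Phi$ is $k\times r$ and $\mathbf M$ is $r\times n$ of rank $r$. The target is the row space $\Pi_{\mathbf M}$ of $\mathbf M$, and $k\to\infty$ with $n$ fixed.

Chen and Storey (2015) recover $\Pi_{\mathbf M}$ and $r$, for every $r<n$, by subtracting estimated average variances from the diagonal of $k^{-1}\mathbf Y^T\mathbf Y$. Their construction uses an unbiased estimator of the variance from one observation. They supply it for the quadratic variance families of Morris (1982), except the Bernoulli family. The binomial case is used in population genetics by Cabreros and Storey (2019).

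Chen (2018) calls such an estimator a *reduction function* and constructs one for many infinitely divisible families, none of which has bounded support. The rank estimator of Landa et al. (2021) also relies on quadratic variance. Other methods discard the diagonal and require an incoherent space (Cai et al., 2021; Zhang et al., 2022). These works leave open whether a better estimator could give the full conclusion of Chen and Storey for any known family.

We settle this question for bounded counts. If the probabilities are proportional to $h_yz^y$ for $y=0,\dots,d$, with all $h_y>0$, then that conclusion is attainable if and only if
$$
h_0+h_1z+\dots+h_dz^d\quad\text{has at most } d/2 \text{ distinct complex zeros.}
$$
The condition is strictly weaker than the existence of a reduction function, yet it fails for almost every family. For $d\le3$ it leaves only the binomial families of sizes two and three. When it fails, different spaces give exactly the same distribution of $\mathbf Y$, so the lower bound applies to all estimators.

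Section 2 states the characterization. Section 3 gives the estimator and Section 4 the lower bounds. Section 5 treats unbounded counts, Section 6 gives examples, and Section 7 is a discussion. Appendix A compares the results with earlier work on identifiability, and Appendix B contains the proofs.

## 2. Characterizing the Families That Allow Consistent Estimation

We study the functions of the mean $\theta$ that have unbiased estimators. There are two cases.

- The class contains $w$, $w\theta$ and $w\theta^2$ for some positive $w$. Then a weighted Gram matrix of the means can be estimated.
- It does not. Then every estimable function of a row is a combination of *multiaffine* polynomials, which have degree at most one in each variable. We show that the terms cannot cancel, and that they cannot detect a suitable change in the diagonal of the Gram matrix.

### 2.1 Model Assumptions

Fix $d\ge1$ and known numbers $h_0,\dots,h_d>0$, and put
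$$
L(z)=\sum_{y=0}^d h_yz^y,\qquad \mu(z)=\frac{zL'(z)}{L(z)}.
$$
The map $\mu:(0,\infty)\to(0,d)$ is a bijection with positive derivative. Let $\zeta$ be its analytic inverse. The member of the family with mean $\theta$ is
$$
f(y;\theta)=\frac{h_yz^y}{L(z)},\qquad z=\zeta(\theta). \tag{2}
$$
Throughout, **$s$ is the number of distinct complex zeros of $L$**, and $\Omega_0$ is any fixed nonempty open interval with closure in $(0,d)$. We assume:

**A1)** The $y_{ij}$ are independent with distributions $f(\cdot\,;\theta_{ij})$, model (1) holds, and all $\theta_{ij}\in\Omega_0$.

**A2)** The rows of $\boldsymbol\Phi$ are the first $k$ terms of a fixed sequence, and $k^{-1}\boldsymbol\Phi^T\boldsymbol\Phi$ has a positive definite limit.

These imply the assumptions with the same labels in Chen and Storey (2015). Our counterexamples also satisfy their A3), which requires certain averages of moments to converge.

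Vectors are written as columns, including the rows $\boldsymbol\theta_i$ of $\boldsymbol\Theta$ and $\mathbf y_i$ of $\mathbf Y$. We write $\|\cdot\|$ for the Frobenius norm and $\lambda_r(\cdot)$ for the $r$th largest eigenvalue. The distance between two spaces is $\rho(\Pi,\Pi')=\|\mathbf P_\Pi-\mathbf P_{\Pi'}\|$, where $\mathbf P_\Pi$ is the orthogonal projection onto $\Pi$. For given $n$ and $r$, the minimax risk is
$$
\mathcal R_k(\lambda)=\inf_{\hat\Pi}\sup_{\boldsymbol\Theta}\mathbb E\,\rho(\hat\Pi,\Pi_{\mathbf M}).
$$
The supremum is over $\boldsymbol\Theta\in\Omega_0^{k\times n}$ of rank $r$ with $\lambda_r(k^{-1}\boldsymbol\Theta^T\boldsymbol\Theta)\ge\lambda$.

### 2.2 The Number of Distinct Zeros Decides Consistency

**Theorem 1.** *Let $2\le r<n$.*

*(i) If $s\le d/2$, then $r$ and $\Pi_{\mathbf M}$ have estimators that are almost surely consistent under A1) and A2). Moreover $\mathcal R_k(\lambda)\le C\lambda^{-1}k^{-1/2}$, where $C$ depends only on $L$, $n$ and $\Omega_0$.*

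*(ii) If $s>d/2$, then no estimator of $\Pi_{\mathbf M}$ is consistent in probability for all $(\boldsymbol\Phi,\mathbf M)$ satisfying A1) and A2), even if $r$ is known. Moreover, for all sufficiently small $\lambda>0$,*
$$
\liminf_{k\to\infty}\mathcal R_k(\lambda)\ge\tfrac12 .
$$

The restriction $r\ge2$ is needed, since a space known to be a line is estimated by the average row.

To see where $d/2$ comes from, let $\mathcal F$ be the space of functions $\theta\mapsto\mathbb E_\theta[g(y)]$. By (2),
$$
\mathcal F=\{P(z)/L(z):P\in\mathbb R[z],\ \deg P\le d\}.
$$
Let $B$ be the polynomial with $B(0)=1$ whose zeros are those of $L$, each taken once. It is real and positive on $[0,\infty)$. The function $\mu$ has a simple pole at each zero of $L$, no other poles, and $\mu(\infty)=d$. Hence
$$
\mu=A/B,\qquad A,B\text{ coprime},\qquad \deg A=\deg B=s.
$$

**Lemma 2.** *(i) If $s\le d/2$, then $w=B^2/L$ is positive and $w,w\theta,w\theta^2\in\mathcal F$.*

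*(ii) If $s>d/2$, then every element of $\mathcal F$ has the form*
$$
\frac{B(z)}{L(z)}\sum_{a=0}^{s-1}z^a(\beta_a+\gamma_a\theta),\qquad \beta_a,\gamma_a\in\mathbb R.
$$

*(iii) A reduction function exists if and only if $L$ has no simple zero.*

## 3. Estimating the Latent Linear Space by Reweighting

Let $s\le d/2$. Positive weights on the rows of $\boldsymbol\Theta$ do not change its row space, even if the weights are unknown. This suggests the following procedure.

1. For $m=0,1,2$, define $g_m$ by $\sum_y g_m(y)h_yz^y=A(z)^mB(z)^{2-m}$.
2. For a row $\mathbf y$, define the symmetric matrix $\mathbf T(\mathbf y)$ by
$$
T_{jj}=g_2(y_j)\prod_{m\ne j}g_0(y_m),\qquad
T_{jl}=g_1(y_j)g_1(y_l)\prod_{m\ne j,l}g_0(y_m)\quad(j\ne l).
$$
3. Put $\hat{\mathbf R}_k=k^{-1}\sum_i\mathbf T(\mathbf y_i)$, and let $\hat r$ count its eigenvalues above $k^{-1/4}$.
4. Let $\hat\Pi$ be the span of its $\hat r$ leading eigenvectors.

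**Theorem 3.** *Let $s\le d/2$ and $1\le r\le n$. Under A1) and A2), almost surely $\hat r=r$ for all large $k$ and $\rho(\hat\Pi,\Pi_{\mathbf M})\to0$. Also $\rho(\hat\Pi,\Pi_{\mathbf M})=O_{\Pr}(k^{-1/2})$. If $r$ replaces $\hat r$ in step 4, then A1) and $\lambda_r(k^{-1}\boldsymbol\Theta^T\boldsymbol\Theta)\ge\lambda$ imply*
$$
\mathbb E\,\rho(\hat\Pi,\Pi_{\mathbf M})\le C\lambda^{-1}k^{-1/2}.
$$

If $L$ has no simple zero, the polynomials in step 1 can all be multiplied by $L/B^2$. The weight then becomes one, and $\hat{\mathbf R}_k$ is the variance-corrected Gram matrix of Chen and Storey. By Theorem 1, allowing a weight extends their method to every family (2) for which any method succeeds.

## 4. Constructing Latent Spaces That Cannot Be Distinguished

We now draw the rows of $\boldsymbol\Theta$ at random. A *latent distribution on $\Pi$* is a probability measure $G$ on $\Pi\cap\Omega_0^n$ for which
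$$
\boldsymbol\Sigma_G=\int\boldsymbol\theta\boldsymbol\theta^T\,dG
$$
has range $\Pi$. It is *regular* if it has a density on $\Pi\cap\Omega_0^n$ that is continuous, bounded, and bounded away from zero. On $\mathcal Y=\{0,\dots,d\}^n$, put
$$
p_{\boldsymbol\theta}(\mathbf y)=\prod_j f(y_j;\theta_j),\qquad p_G=\int p_{\boldsymbol\theta}\,dG.
$$
Two spaces are *confusable* if they carry latent distributions with $p_G=p_{G'}$. Drawing the rows independently from $G$ or from $G'$ then gives the same law of $\mathbf Y$ for every $k$.

### 4.1 Reducing Identifiability to the Diagonal

Let $\mathcal C$ be the finite set of nonzero complex numbers $c$ for which $\mu(z)=c$ has fewer than $s$ distinct solutions on the Riemann sphere. Call $\mathbf v\in\Omega_0^n$ *admissible* if
$$
v_j/v_l\ne c/c'\qquad\text{for all } j\ne l\text{ and }c,c'\in\mathcal C.
$$
This excludes finitely many hyperplanes. If no two columns of $\mathbf M$ are proportional, almost every point of $\Pi_{\mathbf M}\cap\Omega_0^n$ is admissible.

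The field $\mathbb C(z)$ has degree $s$ over $\mathbb C(\mu)$, with basis $1,z,\dots,z^{s-1}$. The next lemma rules out cancellation between coordinates.

**Lemma 4.** *Let $\mathbf v$ be admissible, and let $f_0,\dots,f_{s-1}$ be a basis of $\mathbb C(z)$ over $\mathbb C(\mu)$. Then the $s^n$ germs at $t=1$,*
$$
\prod_{j=1}^n f_{\alpha_j}\bigl(\zeta(tv_j)\bigr),\qquad \alpha\in\{0,\dots,s-1\}^n,
$$
*are linearly independent over $\mathbb C(t)$.*

**Theorem 5.** *Let $s>d/2$, and let $\Pi,\Pi'\subseteq\mathbb R^n$ contain a common admissible vector. The following are equivalent.*

*(a) $\Pi$ and $\Pi'$ are confusable.*

*(b) They carry regular latent distributions with $p_G=p_{G'}$.*

*(c) They are the ranges of positive semidefinite matrices $\boldsymbol\Sigma,\boldsymbol\Sigma'$ whose difference is diagonal.*

Condition (c) does not involve the family and concerns only the moments $\mathbb E[y_jy_l]$, $j\ne l$. Thus, when these moments cannot always separate the two spaces, neither can all $(d+1)^n$ cell probabilities, although the noise law is known exactly.

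Admissibility cannot be dropped. For $d\ge2$, the function $(z_1-z_2)^2/\{L(z_1)L(z_2)\}$ has an unbiased estimator. It separates the line $\theta_1=\theta_2$ from $\mathbb R^2$, a pair that satisfies (c).

### 4.2 Locating the Threshold in the Dimension

We say that $\mathbf M$ is in *general position* if any $r$ of its columns are linearly independent.

**Corollary 6.** *Let $s>d/2$, and let $\Pi=\Pi_{\mathbf M}$ have dimension $r<n$ and contain an admissible vector.*

*(i) For each $r'$ with $r<r'\le n$, $\Pi$ is confusable with a space of dimension $r'$.*

*(ii) For each $r'$ with $n-r<r'<n$, $\Pi$ is confusable with a space of dimension $r'$ that does not contain $\Pi$.*

*(iii) If $\mathbf M$ is in general position, every space of dimension $r'\le n-r$ that is confusable with $\Pi$ contains $\Pi$.*

*In particular, for $\mathbf M$ in general position, $\Pi$ is confusable with another space of the same dimension if and only if $r>n/2$.*

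Part (i) rules out consistent estimation of the dimension, however small $r$ is. Part (ii) shows that above $n/2$ the failure affects generic spaces of known dimension.

### 4.3 Fixing the Latent Distribution

Theorem 5 chooses both latent distributions. For hyperplanes, a second condition on the zeros decides whether one of them can be arbitrary.

**Theorem 7.** *Let $n\ge3$, let all coordinates of $\mathbf b$ be nonzero, and let $\Pi=\mathbf b^\perp$ meet $\Omega_0^n$.*

*(i) Suppose $s=d$, and let $G$ be any regular latent distribution on $\Pi$. Every hyperplane $\Pi'$ that contains the mean of $G$ and is close enough to $\Pi$ carries a latent distribution $G'$ with $p_{G'}=p_G$. Moreover $\boldsymbol\Sigma_{G'}\to\boldsymbol\Sigma_G$ as $\Pi'\to\Pi$.*

*(ii) Suppose $s<d$. Among regular latent distributions on $\Pi$, there is an open dense set, in total variation, of $G$ for which no other hyperplane carries a $G'$ with $p_{G'}=p_G$.*

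Such hyperplanes therefore fall into three regimes. They are always identified when $s\le d/2$. They are identified for typical but not all regular $G$ when $d/2<s<d$. They are identified for no regular $G$ when $s=d$.

## 5. Letting the Counts Be Unbounded

Now let $h_y>0$ for every integer $y\ge0$, and let $L$ have radius of convergence $R>0$. The other definitions are unchanged, with the closure of $\Omega_0$ a compact subset of $\mu((0,R))$.

**Theorem 8.** *(i) For every such family, $\mathcal R_k(\lambda)\to0$.*

*(ii) Let $n\ge3$ and $r=n-1$, and let $\Omega_0$ have compact closure in $(0,\infty)$. There is $\lambda>0$ such that, for every positive sequence $\varepsilon_k\to0$, some family with $L(z)=\prod_{i\ge1}(1+c_iz)$, $c_i>0$ and $\sum_ic_i<\infty$, satisfies*
$$
\limsup_{k\to\infty}\mathcal R_k(\lambda)/\varepsilon_k=\infty .
$$

Part (i) is an elementary consequence of polynomial approximation. Part (ii) shows that no general rate can be added to it. This is so even for a known family of sums of independent Bernoulli variables, with means in a compact interval and signal bounded away from zero.

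## 6. Application to Specific Families

**Table 1.** Consistent estimation of $\Pi_{\mathbf M}$, in the sense of Theorem 1, for some families on $\{0,\dots,d\}$.

| Family | $h_y$ | $s$ | Possible |
|---|---|---|---|
| Binomial, $d\ge2$ | $\binom dy$ | $1$ | yes |
| Sum of $m\ge2$ i.i.d. counts from a family (2) | $m$-fold convolution | $\le d/m$ | yes |
| $L=(1+z)^3(1+2z)$ | $1,5,9,7,2$ | $2$ | yes |
| $L=(1+z)^2(1+2z)$ | $1,4,5,2$ | $2$ | no |
| Truncated geometric, including Bernoulli | $1$ | $d$ | no |
| Truncated Poisson | $1/y!$ | $d$ | no |
| Fisher's noncentral hypergeometric, $m_1,m_2\ge d$ | $\binom{m_1}{y}\binom{m_2}{d-y}$ | $d$ | no |

For the truncated geometric family, the zeros are distinct roots of unity. For the truncated Poisson family, $L-L'=z^d/d!$ excludes a multiple zero. In the last row, $L$ solves a second-order hypergeometric equation. A multiple zero could occur only at its singular points $0$ and $1$, where $L>0$.

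The third family has no reduction function, by Lemma 2(iii). Here $B=1+3z+2z^2$ and $A=5z+8z^2$. The estimator uses the following values at $y=0,\dots,4$:
$$
g_0=\left(1,\tfrac65,\tfrac{13}9,\tfrac{12}7,2\right),\quad
g_1=\left(0,1,\tfrac{23}9,\tfrac{34}7,8\right),\quad
g_2=\left(0,0,\tfrac{25}9,\tfrac{80}7,32\right).
$$

For $d=2$, the criterion is $h_1^2=4h_0h_2$. For genotype counts, this is the Hardy–Weinberg relation.

## 7. Discussion

For bounded counts, reweighting is the only extension needed to reach the limit of consistent estimation. Beyond that limit, knowledge of the family separates no additional pair of spaces through a common admissible vector, in the worst case over latent distributions.

Several questions remain. We have not quantified how small $\lambda$ must be in Theorem 1(ii), and the constant in our upper bound can grow exponentially with $n$. The proof of Theorem 5 remains valid when some of $h_1,\dots,h_{d-1}$ vanish, but the estimator may not, so supports with gaps are not fully classified. We also do not characterize the unbounded or continuous families that permit the parametric rate.

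## Appendix A. Relationship to Earlier Identifiability Results

Condition (c) of Theorem 5 is the classical ambiguity of factor analysis. Corollary 6(iii) is a variant of the sufficient conditions of Anderson and Rubin (1956) and, for categorical data, Kovtun et al. (2005). Our proof of Theorem 1(ii) builds on the pair $\mathbf e_1\mathbf e_1^T$, $\mathbf e_2\mathbf e_2^T$ of coordinate projections noted by Zhang et al. (2022). In factor analysis and in that example, the diagonal perturbation is free by assumption. Here the mean determines the entire noise law, and the new point is that the ambiguity persists exactly when $s>d/2$.

Chamberlain (2010) uses convex hulls of probability vectors to prove nonidentifiability in binary panel models. Cui and Xu (2026) prove generic nonidentifiability for binary items with nonlinear links. The perturbation step in Theorem 7(i) follows this line of argument. Moment equations that hold for all values of an incidental parameter, as in Theorems 3 and 7(ii), are instances of the functional differencing of Bonhomme (2012).

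The use of disjoint branch points in Lemma 4 is classical in the theory of algebraic functions. Statements of the type in Theorem 8(ii) are familiar in density estimation (Devroye, 1983).

## Appendix B. Proofs

Let $\mathcal F_n$ be the space of functions $\boldsymbol\theta\mapsto\sum_{\mathbf y}g(\mathbf y)p_{\boldsymbol\theta}(\mathbf y)$. It is spanned by products $\prod_jF_j(\theta_j)$ with $F_j\in\mathcal F$, and each such function determines $g$. We write $z_j=\zeta(\theta_j)$, $\mathbf z=\zeta(\boldsymbol\theta)$, $\mathbf z^\alpha=\prod_jz_j^{\alpha_j}$ and
$$
\omega(\boldsymbol\theta)=\prod_{j=1}^n\frac{B(z_j)}{L(z_j)}>0.
$$
We use two standard results.

*Separation* (Rockafellar, 1970, Theorem 11.3). Two nonempty convex subsets of $\mathbb R^N$ with disjoint relative interiors can be separated by a hyperplane that does not contain both.

*Perturbation* (Yu et al., 2015, Theorem 2). Let $\mathbf H$ be positive semidefinite of rank $r$, and let $\hat\Pi$ be spanned by $r$ leading eigenvectors of a symmetric matrix $\hat{\mathbf H}$. Then
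$$
\rho(\hat\Pi,\operatorname{range}\mathbf H)\le2\sqrt2\,\|\hat{\mathbf H}-\mathbf H\|/\lambda_r(\mathbf H). \tag{3}
$$

Theorem 1 is proved in B.6, after the results on which it depends.

### B.1 Proof of Lemma 2

(i) For $m=0,1,2$, we have $w\theta^m=A^mB^{2-m}/L$. The numerator has degree $2s\le d$.

(ii) Consider the map $(P_0,P_1)\mapsto P_0B+P_1A$ on pairs of real polynomials of degree less than $s$. It is injective because $A$ and $B$ are coprime of degree $s$. By dimension, it is onto the polynomials of degree less than $2s$. Since $d<2s$, every $P/L\in\mathcal F$ equals $(B/L)(P_0+P_1\mu)$ for such a pair.

(iii) The variance is $\mathbb E_\theta[y^2]-\theta^2$. It lies in $\mathcal F$ if and only if $A^2L/B^2$ is a polynomial, necessarily of degree $d$. By coprimality, this means that $B^2$ divides $L$. ∎

### B.2 Proof of Theorem 3

By construction, $\mathbb E_\theta[g_m(y)]=w(\theta)\theta^m$. Independence gives
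$$
\mathbf H_k:=\mathbb E\hat{\mathbf R}_k=\frac1k\sum_{i=1}^k\Bigl(\prod_jw(\theta_{ij})\Bigr)\boldsymbol\theta_i\boldsymbol\theta_i^T .
$$
The range of $\mathbf H_k$ is the row space of $\boldsymbol\Theta$. With $w_0=\inf_{\Omega_0}w>0$,
$$
\lambda_r(\mathbf H_k)\ge w_0^n\,\lambda_r(k^{-1}\boldsymbol\Theta^T\boldsymbol\Theta).
$$
The matrices $\mathbf T(\mathbf y_i)$ are independent and uniformly bounded, so $\mathbb E\|\hat{\mathbf R}_k-\mathbf H_k\|^2\le C/k$. The risk bound follows from (3).

By Hoeffding's inequality, for some $c>0$,
$$
\Pr\bigl(\|\hat{\mathbf R}_k-\mathbf H_k\|>k^{-1/4}\bigr)\le2n^2e^{-c\sqrt k}.
$$
These probabilities are summable. Under A2), $\lambda_r(\mathbf H_k)$ is eventually bounded away from zero. The Borel–Cantelli lemma and Weyl's inequality give $\hat r=r$ eventually, almost surely. The remaining claims follow from (3). ∎

### B.3 Proof of Lemma 4

We use the following facts (Forster, 1981, §§8 and 17; Lang, 2002, Chapters VI and VIII).

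- Finite extensions of $\mathbb C(t)$ correspond to connected finite branched covers of the sphere. Taking subextensions or composita creates no new branch points.
- An extension branched over at most one point is trivial. Indeed, if its degree is $e$, the Riemann–Hurwitz formula gives $-2\le-2e+(e-1)$.
- A finite Galois extension is linearly disjoint from any extension that meets it only in the base field.

Work in an algebraic closure of the field of meromorphic germs at $t=1$. Put $z_j(t)=\zeta(tv_j)$, and let $K_j$ be the Galois closure of $\mathbb C(z_j)$ over $\mathbb C(t)$.

The extension $\mathbb C(z_j)/\mathbb C(t)$ corresponds to the cover $z\mapsto\mu(z)/v_j$, of degree $s$. This cover is unbranched over $\infty$, because $\mu$ has $s$ distinct poles. Hence the branch points of $K_j$ lie in $\{0\}\cup v_j^{-1}\mathcal C$.

By admissibility, the sets $v_j^{-1}\mathcal C$ are pairwise disjoint. Therefore $K_j\cap(K_1\cdots K_{j-1})$ is branched at most over $0$, and so equals $\mathbb C(t)$. Thus $K_j$ is linearly disjoint from $K_1\cdots K_{j-1}$. By induction, multiplication is injective on the tensor product $K_1\otimes\dots\otimes K_n$ over $\mathbb C(t)$.

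For each $j$, the elements $f_a(z_j)$, $0\le a<s$, are linearly independent over $\mathbb C(t)$. Their products are therefore linearly independent. ∎

### B.4 Proof of Theorem 5

Clearly (b) implies (a). Under (a), the matrices $\boldsymbol\Sigma_G$ and $\boldsymbol\Sigma_{G'}$ have the same off-diagonal entries $\mathbb E[y_jy_l]$, which gives (c). Now assume (c), and let $\mathbf v\in\Pi\cap\Pi'$ be admissible.

**Claim.** *If $F\in\mathcal F_n$ is nonnegative on $\Pi\cap\Omega_0^n$ and nonpositive on $\Pi'\cap\Omega_0^n$, then it vanishes on both sets.*

Apply Lemma 2(ii) in each coordinate to write
$$
\frac{F(\boldsymbol\theta)}{\omega(\boldsymbol\theta)}=\sum_{\alpha\in\{0,\dots,s-1\}^n}\zeta(\boldsymbol\theta)^\alpha P_\alpha(\boldsymbol\theta), \tag{4}
$$
where each $P_\alpha$ is a real multiaffine polynomial. Expand
$$
P_\alpha(t\mathbf v+\mathbf u)=\sum_{q=0}^nP_{\alpha,q}(t,\mathbf u).
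$$
Here $P_{\alpha,q}$ is polynomial in $t$, and is multiaffine and homogeneous of degree $q$ in $\mathbf u$. We prove by induction on $q$ that
$$
P_{\alpha,q}(t,\mathbf u)=0\quad\text{for all }\alpha,\ t\in\mathbb R,\ \mathbf u\in\Pi\cup\Pi'. \tag{5}
$$

Assume (5) in all degrees below $q$; this is vacuous for $q=0$. Fix $t$ with $t\mathbf v\in\Omega_0^n$, and define the multiaffine polynomial
$$
H_t(\mathbf u)=\sum_\alpha\zeta(t\mathbf v)^\alpha P_{\alpha,q}(t,\mathbf u).
$$
For $\mathbf u\in\Pi\cup\Pi'$, equation (4) and the induction hypothesis give
$$
H_t(\mathbf u)=\lim_{\epsilon\downarrow0}\epsilon^{-q}\,(F/\omega)(t\mathbf v+\epsilon\mathbf u).
$$
Since $\mathbf v$ belongs to both spaces, $H_t\ge0$ on $\Pi$ and $H_t\le0$ on $\Pi'$.

Let $\mathbf Z\sim N(0,\boldsymbol\Sigma)$ and $\mathbf Z'\sim N(0,\boldsymbol\Sigma')$. Their supports are $\Pi$ and $\Pi'$. By Isserlis' formula, the expected product of distinct coordinates of a centered Gaussian vector is a sum of products of off-diagonal covariances. These covariances agree by (c), so
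$$
0\le\mathbb E H_t(\mathbf Z)=\mathbb E H_t(\mathbf Z')\le0 .
$$
By continuity, $H_t$ vanishes on $\Pi\cup\Pi'$.

This holds for all $t$ near $1$. For fixed $\mathbf u\in\Pi\cup\Pi'$, it is a linear relation among the germs $\zeta(t\mathbf v)^\alpha$ with polynomial coefficients. Lemma 4, with $f_a=z^a$, forces every coefficient to vanish. This proves (5). Thus each $P_\alpha$ vanishes on $\Pi\cup\Pi'$, and the claim follows from (4).

To finish, consider the nonempty convex subsets of $\mathbb R^{\mathcal Y}$
$$
\mathcal P=\{p_G:G\text{ regular on }\Pi\},\qquad
\mathcal P'=\{p_{G'}:G'\text{ regular on }\Pi'\}.
$$
Suppose they are disjoint. Separation gives $g$ such that $\sum_{\mathbf y}g(\mathbf y)p(\mathbf y)$ is nonnegative on $\mathcal P$, nonpositive on $\mathcal P'$, and not identically zero on their union. The constant term of the hyperplane has been absorbed into $g$, since each $p$ sums to one.

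Let $F\in\mathcal F_n$ correspond to $g$. Point masses are weak limits of regular distributions, so $F$ satisfies the hypotheses of the claim. It therefore vanishes on both sets, a contradiction. Hence (b) holds. ∎

### B.5 Proof of Corollary 6

Let $\mathbf v\in\Pi$ be admissible.

(i) Choose a set $J$ of coordinates such that $\Pi'=\Pi+\operatorname{span}\{\mathbf e_j:j\in J\}$ has dimension $r'$. Apply Theorem 5 to $\mathbf P_\Pi$ and $\mathbf P_\Pi+\sum_{j\in J}\mathbf e_j\mathbf e_j^T$.

(ii) Put $U=\Pi^\perp$. Choose $J$ with $|J|=n-r$ such that the coordinate projection $U\to\mathbb R^J$ is bijective. For small $\epsilon>0$, the diagonal quadratic form
$$
Q(\mathbf x)=\sum_{j\in J}x_j^2-\epsilon\sum_{j\notin J}x_j^2
$$
is positive definite on $U$. By the law of inertia, it is negative definite on the $Q$-orthogonal complement $U^*$ of $U$, which has dimension $r$.

Since $1\le n-r'\le r-1$, there is a subspace $U'\subseteq U^*\cap\mathbf v^\perp$ of dimension $n-r'$. Let $U''$ be its $Q$-orthogonal complement in $U^*$. Decompose $\mathbf x=\mathbf u+\mathbf u'+\mathbf u''$ along $U\oplus U'\oplus U''$, and define
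$$
\mathbf x^T\boldsymbol\Sigma\mathbf x=-Q(\mathbf u')-2Q(\mathbf u''),\qquad
\mathbf x^T\boldsymbol\Sigma'\mathbf x=Q(\mathbf u)-Q(\mathbf u'').
$$
Both forms are positive semidefinite, with kernels $U$ and $U'$. Their difference is $Q$, which is diagonal. The space $\Pi'=(U')^\perp$ has dimension $r'$ and contains $\mathbf v$, so Theorem 5 applies. Finally, $U'\not\subseteq U$ gives $\Pi\not\subseteq\Pi'$.

(iii) Suppose $p_G=p_{G'}$, with $G'$ on a space $\Pi'$ of dimension $r'$. The common mean is a nonzero vector in $\Pi\cap\Pi'$, so $\dim(\Pi+\Pi')\le r+r'-1<n$. Take $\mathbf x\ne0$ orthogonal to both spaces.

The diagonal matrix $\mathbf D=\boldsymbol\Sigma_{G'}-\boldsymbol\Sigma_G$ annihilates $\mathbf x$. Since $\mathbf M\mathbf x=0$, general position implies that $\mathbf x$ has more than $r$ nonzero coordinates. The corresponding entries of $\mathbf D$ vanish.

For $\mathbf u\perp\Pi'$, the vector $\boldsymbol\Sigma_G\mathbf u=-\mathbf D\mathbf u$ lies in $\Pi$ and vanishes in these coordinates. By general position it is zero, so $\mathbf u\perp\Pi$. Hence $\Pi\subseteq\Pi'$. ∎

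### B.6 Proof of Theorem 1

Part (i) is contained in Theorem 3. For (ii), we use a form of Le Cam's bound, valid for bounded and unbounded families. Put $C_0=\sup_{\Omega_0^n}\|\boldsymbol\theta\|^4$.

**Lemma 9.** *Let $G,G'$ be latent distributions on spaces $\Pi,\Pi'$ of dimension $r$, with $\lambda_r(\boldsymbol\Sigma_G),\lambda_r(\boldsymbol\Sigma_{G'})\ge2\lambda$. For $k>2C_0/\lambda^2$,*
$$
\mathcal R_k(\lambda)\ge\frac{\rho(\Pi,\Pi')}2\left\{1-k\,\mathrm{TV}(p_G,p_{G'})-\frac{2C_0}{k\lambda^2}\right\}.
$$

*Proof.* Draw the rows of $\boldsymbol\Theta$ independently from $G$. Then $\mathbb E\|k^{-1}\boldsymbol\Theta^T\boldsymbol\Theta-\boldsymbol\Sigma_G\|^2\le C_0/k$. By the inequalities of Chebyshev and Weyl, the event $\lambda_r(k^{-1}\boldsymbol\Theta^T\boldsymbol\Theta)\ge\lambda$ fails with probability at most $C_0/(k\lambda^2)$. On this event the row space is $\Pi$.

Condition on the event, do the same for $G'$, and call the resulting laws of $\mathbf Y$ respectively $\mathbb Q$ and $\mathbb Q'$. Then
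$$
\mathrm{TV}(\mathbb Q,\mathbb Q')\le k\,\mathrm{TV}(p_G,p_{G'})+2C_0/(k\lambda^2).
$$
Integrating the triangle inequality against $\min(\mathbb Q,\mathbb Q')$ gives
$$
\mathbb E_{\mathbb Q}\,\rho(\hat\Pi,\Pi)+\mathbb E_{\mathbb Q'}\,\rho(\hat\Pi,\Pi')\ge\rho(\Pi,\Pi')\{1-\mathrm{TV}(\mathbb Q,\mathbb Q')\}.
$$
Each term on the left is at most the maximal risk of $\hat\Pi$. ∎

Choose an admissible $\mathbf v$. After permuting its coordinates, assume $v_1\le\dots\le v_n$. Put
$$
\Pi_0=\operatorname{span}(\mathbf v,\mathbf e_3,\dots,\mathbf e_r),\qquad
\Pi=\Pi_0+\mathbb R\mathbf e_1,\qquad \Pi'=\Pi_0+\mathbb R\mathbf e_2,
$$
where $\Pi_0=\mathbb R\mathbf v$ if $r=2$. Both $\Pi$ and $\Pi'$ have dimension $r$, since $r<n$ and $v_n>0$. They are the ranges of $\mathbf P_{\Pi_0}+\mathbf e_1\mathbf e_1^T$ and $\mathbf P_{\Pi_0}+\mathbf e_2\mathbf e_2^T$. Theorem 5 gives $G,G'$ on them with $p_G=p_{G'}$.

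Let $\kappa=\sum_{j>r}v_j^2$, and let $\varphi$ be the angle between the projections of $\mathbf e_1$ and $\mathbf e_2$ onto $\Pi_0^\perp$. Then
$$
\cos^2\varphi=\frac{v_1^2v_2^2}{(v_1^2+\kappa)(v_2^2+\kappa)}\le\frac14,\qquad
\rho(\Pi,\Pi')^2=2\sin^2\varphi>1 .
$$
Lemma 9 now gives the minimax bound for all sufficiently small $\lambda$.

Finally, fix bases $\mathbf M,\mathbf M'$ of the two spaces. By the strong law, almost every sequence drawn independently from $G$ or $G'$ satisfies A1) and A2). It also satisfies A3) of Chen and Storey, whose terms are averages of bounded functions of the rows.

Suppose an estimator were consistent for every such fixed sequence. By dominated convergence, it would converge in probability to $\Pi$ under $G$ and to $\Pi'$ under $G'$. The data have the same law in both cases, so this is impossible. ∎

### B.7 Proof of Theorem 7

(i) Write $X=\Pi\cap\Omega_0^n$.

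*Step 1: the span of the probability vectors.* Choose a basis $1,\mu,f_1,\dots,f_{d-1}$ of $\mathcal F$, and put $f_0=1$. The span of $f_0,\dots,f_{d-1}$ over $\mathbb C(\mu)$ contains $z^a/L$ for $0\le a<d$. Since $s=d$, these functions span $\mathbb C(z)$. Thus $f_0,\dots,f_{d-1}$ is a basis of $\mathbb C(z)$ over $\mathbb C(\mu)$.

Every $F\in\mathcal F_n$ can be written as
$$
F(\boldsymbol\theta)=\sum_\alpha P_\alpha(\boldsymbol\theta)\prod_jf_{\alpha_j}(z_j),
$$
where $P_\alpha$ is multiaffine and does not involve $\theta_j$ when $\alpha_j\ne0$.

Suppose $F=0$ on $X$. Lemma 4 gives $P_\alpha(\mathbf v)=0$ for every admissible $\mathbf v\in X$. These vectors are dense in $X$, because $\mathbf b$ has at least three nonzero coordinates. Hence $\mathbf b^T\boldsymbol\theta$ divides every $P_\alpha$.

This linear form involves every variable, so its only multiaffine multiples are constant multiples. Therefore $P_\alpha=0$ for $\alpha\ne0$, and $F$ is a constant multiple of $\mathbf b^T\boldsymbol\theta$. By duality, the vectors $p_{\boldsymbol\theta}$, $\boldsymbol\theta\in X$, span the hyperplane
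$$
V_{\mathbf b}=\Bigl\{p\in\mathbb R^{\mathcal Y}:\sum_{\mathbf y}p(\mathbf y)\,\mathbf b^T\mathbf y=0\Bigr\}.
$$

*Step 2: a finite mixture.* The vector $p_G$ lies in the relative interior of the convex hull of $\{p_{\boldsymbol\theta}:\boldsymbol\theta\in X\}$. Otherwise, separation would give $F\ge0$ on $X$, not identically zero there, with $\int F\,dG\le0$. This contradicts regularity.

Choose finitely many $p_{\boldsymbol\theta}$, $\boldsymbol\theta\in X$, that span $V_{\mathbf b}$, and let $\bar p$ be their average. For small $\epsilon>0$, the vector $(p_G-\epsilon\bar p)/(1-\epsilon)$ is still in the convex hull. Hence $p_G=\mathbf K\boldsymbol\pi$, where all $\pi_i>0$ and the columns $p_{\mathbf x_1},\dots,p_{\mathbf x_N}$ of $\mathbf K$, with $\mathbf x_i\in X$, span $V_{\mathbf b}$.

*Step 3: moving the hyperplane.* Let $\Pi'=(\mathbf b')^\perp$ contain the mean of $G$, with $\mathbf b'$ near $\mathbf b$. Put $\mathbf x_i'=\mathbf P_{\Pi'}\mathbf x_i\in\Omega_0^n$, and let $\mathbf K'$ have columns $p_{\mathbf x_i'}$.

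These columns lie in $V_{\mathbf b'}$, and rank cannot decrease under a small perturbation. So they span $V_{\mathbf b'}$, which contains $p_G$. The Moore–Penrose inverse is continuous on matrices of fixed rank. Therefore
$$
\boldsymbol\pi'=\boldsymbol\pi+(\mathbf K')^+(p_G-\mathbf K'\boldsymbol\pi)
$$
solves $\mathbf K'\boldsymbol\pi'=p_G$ and tends to $\boldsymbol\pi$ as $\mathbf b'\to\mathbf b$. Its entries are eventually positive, and summing the equation shows that they add to one. Take $G'=\sum_i\pi_i'\delta_{\mathbf x_i'}$.

The off-diagonal entries of $\boldsymbol\Sigma_{G'}$ equal those of $\boldsymbol\Sigma_G$. Since $\boldsymbol\Sigma_{G'}\mathbf b'=0$,
$$
(\boldsymbol\Sigma_{G'})_{jj}=-\sum_{l\ne j}(\boldsymbol\Sigma_G)_{jl}\,b_l'/b_j'\longrightarrow(\boldsymbol\Sigma_G)_{jj}.
$$
In particular, $\boldsymbol\Sigma_{G'}$ has range $\Pi'$ when $\Pi'$ is close to $\Pi$.

(ii) Since $s+1\le d$, the functions $B/L$, $zB/L$, $A/L$ and $zA/L$ lie in $\mathcal F$. Hence $p_G$ determines the matrix
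$$
\mathbf N_G=\int\omega(\boldsymbol\theta)\,\zeta(\boldsymbol\theta)\boldsymbol\theta^T\,dG .
$$
If $p_{G'}=p_G$ with $G'$ on $(\mathbf b')^\perp$, then $\mathbf N_G\mathbf b=\mathbf N_G\mathbf b'=0$. It is therefore enough to show that the open condition $\operatorname{rank}\mathbf N_G=n-1$ is dense.

The set $\zeta(X)$ is a manifold of dimension $n-1$. So there are $\mathbf x_1,\dots,\mathbf x_{n-1}\in X$ with the $\zeta(\mathbf x_i)$ linearly independent. After a small perturbation, the $\mathbf x_i$ are also linearly independent. The uniform distribution on these points gives rank $n-1$, and so does a regular $G_0$ weakly close to it.

For any regular $G$, some minor of order $n-1$ of $(1-\epsilon)\mathbf N_G+\epsilon\mathbf N_{G_0}$ is then a nonzero polynomial in $\epsilon$. Thus $(1-\epsilon)G+\epsilon G_0$ satisfies the condition for all but finitely many $\epsilon\in[0,1]$. ∎

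### B.8 Proof of Theorem 8

(i) Fix $\eta>0$. By the Weierstrass theorem, there is a polynomial $P$ such that $P(z)/L(z)$ is within $\eta$ of the variance for all $\theta\in\Omega_0$. Define the bounded function $g$ by $\sum_yg(y)h_yz^y=P(z)$, and put
$$
\hat{\mathbf H}=k^{-1}\mathbf Y^T\mathbf Y-\operatorname{diag}\Bigl(k^{-1}\sum_ig(y_{ij})\Bigr)_{j\le n}.
$$
Fourth moments are uniformly bounded on $\Omega_0$, so
$$
\mathbb E\|\hat{\mathbf H}-k^{-1}\boldsymbol\Theta^T\boldsymbol\Theta\|\le\sqrt n\,\eta+C_\eta k^{-1/2}.
$$
Apply (3), let $k\to\infty$, and then let $\eta\downarrow0$.

(ii) Let $\Pi=(1,\dots,1,1-n)^\perp$, let $G$ be uniform on $\Pi\cap\Omega_0^n$, and put $\lambda=\lambda_{n-1}(\boldsymbol\Sigma_G)/3$. Choose an integer $m_0>\sup\Omega_0$, and set $c_i=2^{-i}$ for $i\le m_0$. Write $q_i(z)=c_iz/(1+c_iz)$, and define $\bar z$ by $\sum_{i\le m_0}q_i(\bar z)=\sup\Omega_0$.

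Suppose $c_1>\dots>c_m>0$ have been chosen, with $m\ge m_0$. Use a superscript $(m)$ for the bounded family generated by $\prod_{i\le m}(1+c_iz)$. This polynomial has simple zeros. Since $n\ge3$, there are hyperplanes other than $\Pi$ through the mean of $G$ and arbitrarily close to $\Pi$. Theorem 7(i) therefore gives $G_m$ on a hyperplane $\Pi_m$ with
$$
p^{(m)}_{G_m}=p_G^{(m)},\qquad \lambda_{n-1}(\boldsymbol\Sigma_{G_m})\ge2\lambda,\qquad \delta_m:=\rho(\Pi,\Pi_m)>0.
$$
Choose $k_m\ge\max(m,8C_0/\lambda^2)$ with $\varepsilon_{k_m}\le\delta_m/m$. Then set
$$
c_{m+1}=\min\bigl\{c_m/2,\ (32n\bar zk_m)^{-1}\bigr\}.
$$

The resulting product $L$ is entire and has positive coefficients. Its member with parameter $z$ is the law of a sum of independent Bernoulli variables with means $q_i(z)$. Its mean domain is $(0,\infty)$.

Fix $\theta\in\Omega_0$. Let $z$ and $z^{(m)}$ give mean $\theta$ in the limiting family and the $m$th family. Then $z\le z^{(m)}\le\bar z$. Coupling the Bernoulli variables one by one, and using the equality of the means, gives
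$$
\begin{aligned}
\mathrm{TV}\bigl(f(\cdot\,;\theta),f^{(m)}(\cdot\,;\theta)\bigr)
&\le\sum_{i\le m}\{q_i(z^{(m)})-q_i(z)\}+\sum_{i>m}q_i(z)\\
&=2\sum_{i>m}q_i(z)\le4\bar zc_{m+1}.
\end{aligned}
$$
Sum this bound over the $n$ coordinates, and apply it to both $G$ and $G_m$. In the limiting family we obtain
$$
k_m\,\mathrm{TV}(p_G,p_{G_m})\le8n\bar zk_mc_{m+1}\le\tfrac14 .
$$
Lemma 9 gives $\mathcal R_{k_m}(\lambda)\ge\delta_m/4\ge m\varepsilon_{k_m}/4$. Since $k_m\to\infty$, the result follows. ∎
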